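# Histogram-Matched Sampling of Stochastic Gradients: Unbiased Compression That Is Asymptotically Optimal for Each Gradient's Histogram

Claude

*Autonomous unpublished manuscript*

## Abstract

An unbiased compressor of stochastic gradients is usually rated by one constant $\gamma$, such that its variance is at most $\gamma\|\boldsymbol g\|_2^2$ for all $\boldsymbol g\in\mathbb R^n$. Quantized Compressive Sampling (QCS), due to Abdi and Fekri, gives such a constant at arbitrarily large compression gains. We replace the constant by the optimum for the individual gradient. Let $\gamma^*(\boldsymbol g,b)$ be the least relative variance that an unbiased $b$-bit compressor can guarantee on the signed rearrangements of $\boldsymbol g$, even if it is designed for that vector and has unlimited time.

Using shared randomness, we construct one compressor that is exactly unbiased on $\mathbb R^n$ and has relative variance at most $\max\{\gamma^*(\boldsymbol g,b),\gamma_0\}$ at every $\boldsymbol g$, where $\gamma_0\in[1/n,1]$ is a chosen floor. Besides the norm, it sends a fixed number $(1+o(1))b+\operatorname{polylog}(n)/\gamma_0$ of bits. For $\gamma_0\ge1/\operatorname{polylog}n$, it takes $n\operatorname{polylog}n$ expected real-arithmetic operations. We also characterize $\gamma^*$, up to similar losses, by a one-dimensional variational problem. For a fixed histogram, we obtain its exact leading constant at large compression gains.

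## 1 Introduction

When a model is trained on many workers, exchanging stochastic gradients (SG) can take longer than computing them. Unbiased compression is attractive because independent errors average out across workers. Its price is added variance, so the central question is how little variance a given number of bits allows. Earlier answers fall into two groups.

**Worst-case quantization.** These methods mix the coordinates before quantizing them (Suresh et al. 2017; Vargaftik et al. 2022). QCS keeps $k$ randomized Hadamard coefficients and applies a dithered quantizer with $2Q+1$ levels. Theorem 2 of Abdi and Fekri (2020) states that, with $b=k\log_2(2Q+1)$ bits and one scale factor, it is unbiased with

$$\gamma=\frac nk-1+\frac{n}{4Q^2}\frac{\log k}{k-1}\qquad(k\ge2).\tag{1}$$

Kashin representations give $\gamma=O(n/b)$ for $b\le n$ (Chen, Kairouz, and Özgür 2020). Feng et al. (2026) and Ben-Basat et al. (2026) sharpen the guarantees available from Hadamard transforms. The barrier for this line of work is the worst-case limit $1/(4^{b/n}-1)$ (Safaryan, Shulgin, and Richtárik 2022).

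**Adaptive compression.** These methods fit sampling probabilities (Wangni et al. 2018) or scalar quantization levels (Ben-Basat et al. 2024) to the current vector. Their optimality guarantees hold within the chosen family of compressors.

**Our Contribution.** We propose *Histogram-Matched Sampling* (HMS). On every gradient, it matches every unbiased compressor whose guarantee is unaffected by reordering the coordinates and changing their signs. The losses are a factor $1+o(1)$ in the message length, an additive $\operatorname{polylog}(n)/\gamma_0$ bits, and the variance floor $\gamma_0$ (Theorem 4). The result therefore remains meaningful when $b$ is far smaller than $n$, which is the regime QCS was designed for.

At fixed variance, HMS uses $\Omega(n)$ fewer bits than the worst-case limit whenever the normalized histograms converge to a law other than the standard Gaussian. At large gains and for a fixed histogram, the optimal constant is a dual sub-Gaussian norm (Theorem 6).

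We build on several known ideas:

- Sending a fitted model before the data is standard in universal coding (Chou, Effros, and Gray 1996).
- Sending a sample at the cost of a relative entropy is channel simulation (Harsha et al. 2010; Li and El Gamal 2018). Havasi, Peharz, and Hernández-Lobato (2019) do this on random blocks, and Shah et al. (2022) apply it to mean estimation.
- Revealing a sample gradually through noise appears in Theis et al. (2022).

Polar codes give fast, asymptotically rate-optimal simulation of many copies of a binary-output channel (Sriramu et al. 2024). Our setting needs different channels at different coordinates, and an overhead that is small relative to a total rate that may be $o(n)$. Lemma 3 provides this.

### Notations

Bold letters denote vectors, and $\log$ is the natural logarithm. Entropy $H$, mutual information $I$ and relative entropy $D$ are in bits. Implicit constants are absolute, and $n$ exceeds an absolute constant. Running time counts real-arithmetic operations, including logarithms and uniform random draws.

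## 2 Problem Statement and Motivation

A worker and a server share randomness $\omega$, independent of the gradient. The worker may also use private randomness. It sends a word of a prefix code, which may depend on $\omega$, and the server forms an estimate from the word and $\omega$. As in QCS, one scale factor is sent separately. Ours is $\|\boldsymbol g\|_2$, so we take $\|\boldsymbol g\|_2=1$ except in Section 5.

Let $\mathcal O(\boldsymbol g)$ be the set of vectors obtained from $\boldsymbol g$ by permuting coordinates and changing signs. Define $\gamma^*(\boldsymbol g,b)$ as the infimum of those $\gamma$ for which some compressor satisfies

$$\mathbb E[\text{length}]\le b,\qquad \mathbb E[\widehat{\boldsymbol x}]=\boldsymbol x,\qquad \mathbb E\|\widehat{\boldsymbol x}-\boldsymbol x\|_2^2\le\gamma\tag{2}$$

at every $\boldsymbol x\in\mathcal O(\boldsymbol g)$. This competitor has three advantages over HMS:

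- It knows the sorted magnitudes of $\boldsymbol g$ for free and need not work on other vectors.
- Its length is bounded only in expectation.
- Its running time is unrestricted.

The *histogram* of $\boldsymbol g$ is the law of $X=\sqrt n\,\sigma g_i$, where the sign $\sigma$ and the index $i$ are independent and uniform. Note that $\mathbb E[X^2]=1$.

**Example.** Suppose that one percent of the entries have a common magnitude and the rest are zero, and let $b=\sqrt n$. The worst-case limit is asymptotic to $n/(2b\log2)$. By Theorem 6, HMS attains less than $0.11$ times this value for large $n$, and its leading constant cannot be improved on $\mathcal O(\boldsymbol g)$.

## 3 Histogram-Matched Sampling of Stochastic Gradient

The worker first chooses a law for each reconstructed coordinate, and then communicates a sample from these laws.

### Choosing the Laws

A *plan* consists of laws $W_1,\dots,W_n$ on $\mathbb R$ and a reference law $\nu$ that is symmetric about zero. Its rate and second moment are

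$$R=\sum_iD(W_i\|\nu),\qquad S=\sum_i\int y^2\,dW_i(y).$$

The plan is *exact* if $W_i$ has mean $g_i$ for every $i$. Let $\Gamma(\boldsymbol g,B)$ be the infimum of $S-1$ over exact plans with $R\le B$.

**Lemma 1.** *For $B>0$, the following hold.*

*(a) $\Gamma(\boldsymbol g,B)=\inf\{\mathbb E(Y-X)^2:\ \mathbb E[Y|X]=X,\ nI(X;Y)\le B\}$.*

*(b) $\Gamma(\boldsymbol g,(1+\alpha)B)\le(1-\alpha/2)\,\Gamma(\boldsymbol g,B)$ for $0\le\alpha\le1$.*

*(c) Let $t_s$ be the norm of $\boldsymbol g$ after its $s$ largest magnitudes are removed. If $0\le s<n$ and $s\log_2(2en)<B$, then*

$$\Gamma(\boldsymbol g,B)\le\frac{t_s^2}{4^{(B-s\log_2(2en))/n}-1}.\tag{3}$$

A nearly optimal plan can be found on a small alphabet.

**Lemma 2.** *Let $n^{-2}\le\eta\le1/5$ and $B\ge1$. There is a set $\mathcal A$ of $K=\Theta(\eta^{-1}\log n)$ reals of magnitude $O(n^4)$, depending only on $n$ and $\eta$, with the following property. For every unit $\boldsymbol g$, an exact plan on $\mathcal A$ with*

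$$R\le B+2,\qquad S\le(1+O(\eta))\big(1+\Gamma(\boldsymbol g,B)\big)$$

*can be computed in $O(nK)+K^{O(1)}$ operations.*

### Sending a Sample

Fix an integer $L$ with $\log_2\log_2n\le L\le\log_2n$, and put $\varepsilon=(\log_2L)/L$.

**Lemma 3.** *Suppose that both sides know a number $B\ge1$ and an alphabet of size $2\le K\le n^3$. Suppose that only the worker knows a plan on this alphabet with rate at most $B$. The worker can draw $\boldsymbol Y$ with law exactly $W_1\times\dots\times W_n$ so that, with probability at least $1-n^{-13}$, the server recovers $\boldsymbol Y$ from at most*

$$(1+O(\varepsilon))B+O(K\log n)+\operatorname{polylog}n$$

*bits. The worker knows whether this succeeds. Both sides use $nK2^{O(L)}$ expected operations.*

### Unbiased Estimator

Define $J=2+\lceil\log_{1+\eta}(n/\eta)\rceil$. Given a budget $b$ and a floor $\gamma_0$, set

$$\eta=c_0\varepsilon\gamma_0,\qquad b'=b+J\log_2(n+1)+3,\qquad B=(1+\varepsilon)b',$$

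where $c_0$ is a small absolute constant.

**Algorithm 1: Histogram-Matched Sampling**

1. Compute the plan of Lemma 2.
2. Draw $\boldsymbol Y$ by Lemma 3, with rate bound $B+2$. Send a flag indicating success.
3. On success, send the description. The server outputs $\widehat{\boldsymbol g}=\boldsymbol Y$.
4. On failure, let $y_{\max}=\max_{y\in\mathcal A}|y|$. Send a uniform index $i$ and a random sign $\sigma$ with mean $Y_i/y_{\max}$. The server outputs $ny_{\max}\sigma$ in coordinate $i$ and zero elsewhere.
5. Pad the message to a fixed length.

**Theorem 4.** *Let $b\ge1$ and $1/n\le\gamma_0\le1$. For every unit $\boldsymbol g\in\mathbb R^n$, HMS has the following properties.*

*P1. It is unbiased: $\mathbb E[\widehat{\boldsymbol g}]=\boldsymbol g$.*

*P2. Its variance satisfies*

$$\mathbb E\|\widehat{\boldsymbol g}-\boldsymbol g\|_2^2\le\gamma(\boldsymbol g):=\max\big\{\gamma_0,\ \min\{\gamma^*(\boldsymbol g,b),\Gamma(\boldsymbol g,b)\}\big\}.$$

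*P3. Its message has a fixed length of at most $(1+O(\varepsilon))b+\operatorname{polylog}(n)/\gamma_0$ bits.*

*P4. It uses $n\,2^{O(L)}\gamma_0^{-O(1)}$ expected operations.*

*For $L=\lceil\log_2\log_2n\rceil$, we have $\varepsilon=o(1)$ and $2^{O(L)}=\operatorname{polylog}n$.*

*Remark 1 (comparison with QCS).* Take $b=k\log_2(2Q+1)$ with $2\le k\le n$. By (3) with $s=0$ and concavity,

$$1+\Gamma(\boldsymbol g,b)\le\frac1{1-(2Q+1)^{-2k/n}}\le\frac nk+\frac n{4kQ(Q+1)}.$$

Since $k\log k\ge k-1$, this makes $\Gamma(\boldsymbol g,b)$ smaller than (1) for every gradient. Taking $s>0$ in (3) replaces the energy of $\boldsymbol g$ by that of its tail.

*Remark 2 (passing the worst-case limit).* Fix $\gamma>0$ and let $Y=X+\sqrt\gamma Z$, with $Z$ an independent standard normal. Then

$$nI(X;Y)=\frac n2\log_2(1+1/\gamma)-nD\big(\operatorname{law}(Y)\,\|\,\mathcal N(0,1+\gamma)\big).$$

The first term is the worst-case number of bits. Suppose that the histograms converge weakly to a law other than $\mathcal N(0,1)$. The divergence then stays bounded away from zero, because it is lower semicontinuous and Gaussian convolution is injective. Hence HMS with $\gamma_0=\min\{\gamma,1\}$ saves $\Omega(n)$ bits.

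*Remark 3.* Some floor is necessary. Every 2-sparse vector has $\gamma^*=0$ at $b=2\lceil\log_2(2n)\rceil$. A compressor with finitely many messages cannot have zero variance on infinitely many unit vectors.

## 4 Lower Bound and Large Compression Gains

The link between $\gamma^*$ and $\Gamma$ is the following converse. It assumes no symmetry of the compressor.

**Theorem 5.** *Let $0<\eta\le1/5$, with $J$ as above. If a compressor satisfies (2) on a fraction $\rho>0$ of $\mathcal O(\boldsymbol g)$, then*

$$\Gamma\big(\boldsymbol g,\ b+\log_2(1/\rho)+J\log_2(n+1)+3\big)\le\gamma+8\eta(1+\gamma).$$

Thus, up to the stated losses, exploiting the positions or signs of the entries saves $t$ bits on at most a fraction $2^{-t}$ of the rearrangements.

Call a function $f$ *sub-Gaussian* if $\mathbb E[e^{tf(X)}]\le e^{t^2/2}$ for all real $t$. Define

$$\kappa(X)=\Big(\sup_{f\text{ sub-Gaussian}}\mathbb E[Xf(X)]\Big)^2.$$

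**Theorem 6.** *Consider gradients with one fixed histogram $X$. Let $n\to\infty$ with $b=o(n)$ and $b\ge n^\alpha$ for some fixed $\alpha>0$. Then*

$$\gamma^*(\boldsymbol g,b)=(1+o(1))\,\kappa(X)\,\frac n{2b\log2},$$

*and HMS attains this with messages of at most $b$ bits. Moreover $0<\kappa(X)\le1$, and $\kappa(X)=1$ exactly when $\mathbb E[e^{tX}]\le e^{t^2/2}$ for all $t$.*

*If a fraction $p$ of the entries share one magnitude and the others vanish, then*

$$\kappa=\inf_{t>0}\frac{pt^2}{2\log(1-p+p\cosh t)},\tag{4}$$

*which is below $1$ exactly when $p<1/3$.*

Taking $p=0.01$ and $t=10$ gives the example of Section 2.

## 5 Convergence Analysis

Here gradients have arbitrary norms, and $\gamma^*$ and $\gamma(\cdot)$ are evaluated at their directions. If $P$ workers run HMS independently, the estimate of their sum has variance at most $\sum_p\gamma(\boldsymbol g_p)\|\boldsymbol g_p\|_2^2$. The next lemma shows that correlated encoders and joint decoding cannot improve on the separate optima when the gradients are rearranged independently.

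**Lemma 7.** *Suppose that each worker sends one message, computed from its own input and from shared and private randomness, with expected length at most $b$ at every input. Suppose that the server's estimate of the sum is unbiased on $\prod_p\mathcal O(\boldsymbol g_p)$. Then its variance, averaged over this set, is at least $\sum_p\gamma^*(\boldsymbol g_p,b)\|\boldsymbol g_p\|_2^2$.*

The standard argument behind Lemma 5 of Abdi and Fekri (2020) now depends on the gradients actually met in training.

**Lemma 8.** *Let $f\ge f^*$ have an $L_f$-Lipschitz gradient, and let the SGs be unbiased with finite second moments. With fresh randomness in each HMS call, the iterates $\boldsymbol w_{t+1}=\boldsymbol w_t-\mu\widehat{\boldsymbol g}_t$ satisfy*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\boldsymbol w_t)\|_2^2\le\frac{f(\boldsymbol w_0)-f^*}{T\mu}+\frac{L_f\mu}{2T}\sum_{t<T}\mathbb E\big[(1+\gamma(\boldsymbol g_t))\|\boldsymbol g_t\|_2^2\big].$$

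## 6 Discussions

Our results are theoretical. The logarithmic factors are large, and we do not claim that HMS is faster than QCS in practice. When $b$ is below the additive term of P3, Theorem 4 gives no improvement at equal message length. Optimality is relative to the histogram, so methods that exploit positional structure, such as low rank, can do better on particular gradients.

## Supplementary Document

### §1 Plans and proof of Lemma 1

(a) Given an exact plan, draw $(\sigma,i)$ and put $Y=\sqrt n\,\sigma Y_i$ with $Y_i\sim W_i$. Then $\mathbb E[Y|X]=X$ and $\mathbb E[Y^2]=S$. Since $\nu$ is symmetric, $I(X;Y)\le I(\sigma,i;Y)\le R/n$.

Conversely, mix a given channel equally with its mirror image. This preserves unbiasedness and $\mathbb E[Y^2]$, and by convexity it does not increase $I(X;Y)$. Let $\nu$ be the law of $Y/\sqrt n$, and let $W_i$ be its law given $X=\sqrt n\,g_i$. This plan is exact, with $R=nI(X;Y)$ and $S=\mathbb E[Y^2]$.

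(b) Apply the following operation to every $W_i$ and to $\nu$: with probability $1-\alpha$ take one sample, and otherwise average two independent samples. Means are unchanged and variances are multiplied by $1-\alpha/2$. By convexity and data processing, each divergence grows by a factor of at most $1+\alpha$.

(c) Let $V>0$. On the $s$ largest coordinates take $W_i=\delta_{g_i}$, and elsewhere take $W_i=\mathcal N(g_i,V/(n-s))$. Let $\nu$ put mass $1/(2n)$ at each of $\pm g_i$ for the large coordinates, and its remaining mass on $\mathcal N(0,(t_s^2+V)/(n-s))$. Then $S-1=V$ and

$$R\le s\log_2(2n)+(n-s)\log_2\frac n{n-s}+\frac{n-s}2\log_2\Big(1+\frac{t_s^2}V\Big).$$

This is at most $s\log_2(2en)+\frac n2\log_2(1+t_s^2/V)$. Solve for $V$, or let $V\downarrow0$ if $t_s=0$. ∎

**Classes.** Put $a_0=0$ and $a_j=(\eta/n)(1+\eta)^{j-1}$ for $j\ge1$. Coordinate $i$ has *class* $j$ if $a_j\le|g_i|<a_{j+1}$, so that

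$$a_j\le|g_i|\le(1+\eta)a_j+\eta/n.\tag{5}$$

At most $J$ classes are nonempty. We write $n_j$ for their sizes and ignore empty classes.

**Lemma S1.** *Let $\eta\le1/5$. Suppose that a plan has means $m_i$ with $|g_i|\le(1+\eta)|m_i|+4\eta/n$. Then there is an exact plan with $R'\le R+1$ and $S'\le(1+4\eta)S+4\eta$. If the first plan lives on a symmetric set $\mathcal Y$, the second lives on $c\mathcal Y\cup\{\pm1\}$, where $c=(1+\eta)/(1-4\eta/n)$.*

*Proof.* Let $p=4\eta/n\le\eta$. Reflecting $W_i$ changes neither its second moment nor its divergence from $\nu$, so assume $m_i\ge0$.

Let $U_i$ output $c$ times a sample of $W_i$ with probability $1-p$, and output $1$ otherwise. Define $\nu'$ from $\nu$ in the same way, with a uniform sign in place of $1$. Joint convexity gives $D(U_i\|\nu')\le D(W_i\|\nu)+p$.

The mean of $U_i$ is $(1+\eta)m_i+p\ge|g_i|$. Hence some mixture $W_i'$ of $U_i$ and its reflection has mean $g_i$. It has the same second moment as $U_i$ and no larger divergence from $\nu'$. Finally $np\le1$, and

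$$S'=\frac{(1+\eta)^2}{1-p}S+np\le(1+4\eta)S+4\eta.\qquad∎$$

### §2 Proof of Theorem 5

We may assume that all $g_i\ge0$. Let $X_i=\sigma_ig_{\pi(i)}$, with a uniform permutation $\pi$ and uniform signs. Let $Z_i$ record $\sigma_i$ and the class of $\pi(i)$.

Add independent uniform signed permutations $\Pi_1,\Pi_2,\dots$ to the shared randomness. Let $N$ be the first index for which (2) holds at $\Pi_N\boldsymbol X$. Send $N$ and the message for $\Pi_N\boldsymbol X$, and apply $\Pi_N^{-1}$ to the decoded vector to obtain $\boldsymbol Y$. Then

$$\mathbb E[\boldsymbol Y|\sigma,\pi]=\boldsymbol X,\qquad\mathbb E\|\boldsymbol Y\|_2^2\le1+\gamma.$$

The index $N$ is geometric, so $H(N)\le\log_2(e/\rho)$. The message has entropy at most $b$ given $\omega$. Therefore $I(\boldsymbol Z;\boldsymbol Y)\le b+\log_2(e/\rho)$.

The signs in $\boldsymbol Z$ are uniform, and its classes are independently uniform on a type class. The type-class bound (Cover and Thomas 2006, Thm. 11.1.3) says that $n!/\prod_jn_j!\ge(n+1)^{-J}\prod_j(n/n_j)^{n_j}$. Hence $H(\boldsymbol Z)\ge\sum_iH(Z_i)-J\log_2(n+1)$. Also $H(\boldsymbol Z|\boldsymbol Y)\le\sum_iH(Z_i|Y_i)$. Thus

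$$\sum_iI(Z_i;Y_i)\le b+\log_2(e/\rho)+J\log_2(n+1).\tag{6}$$

Let $w_j$ be the average, over $i\le n$ and fixed $\sigma\in\{\pm1\}$, of the law of $\sigma Y_i$ given $Z_i=(\sigma,j)$. Let $\nu$ be the same average of the unconditional laws, which is symmetric. By joint convexity, $\sum_jn_jD(w_j\|\nu)$ is at most the left side of (6).

The mean of $w_j$ is the average magnitude in class $j$, which is at least $a_j$. Give each coordinate the law $w_j$ of its class. This plan has $S=\mathbb E\|\boldsymbol Y\|_2^2\le1+\gamma$. By (5), Lemma S1 applies. It adds at most one bit and gives $S'\le(1+8\eta)(1+\gamma)$. ∎

### §3 Proof of Lemma 2

By (3) with $s=0$, $\Gamma(\boldsymbol g,B)\le n$. Choose an exact plan with $R\le B$ and second moment $S_0\le1+\Gamma(\boldsymbol g,B)+\eta\le2n$. Reflect the laws with negative means and average within each class. This gives laws $w_j$ with means at least $a_j$, the same total second moment, and no larger rate.

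Let $T$ be the first $a_j$ that is at least $2n^2/\eta$, and put $\mathcal Y=\{\pm a_j:a_j\le T\}$. Apply two operations to all the laws, including $\nu$:

1. Clip to $[-T,T]$. The mean of each $w_j$ changes by at most $S_0/T\le\eta/n$.
2. Round without bias to the neighboring points of $\mathcal Y$. At $y$, this adds variance at most $\eta^2(y^2+n^{-2})$.

Both operations keep $\nu$ symmetric and cannot increase the rate. The resulting second moment is at most $S_1=(1+\eta^2)S_0+\eta^2$.

For any family $w=(w_j)$ of laws on $\mathcal Y$, let $\nu_w$ be the symmetrization of $\sum_j(n_j/n)w_j$. It minimizes the rate over symmetric references. The minimum is

$$R(w)=nH(\nu_w)-\sum_jn_jH(w_j).$$

This function is continuous, and it is convex as a partial minimum of a jointly convex function. Consider the convex function

$$F(w)=S(w)+\frac{3n^2}\eta\Big[(R(w)-B)_++\sum_j\big(a_j-\eta/n-\operatorname{mean}(w_j)\big)_+\Big].$$

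We have shown that $\min F\le S_1$.

Consider a continuous convex function bounded in absolute value by $F_{\max}$ on a $d$-dimensional convex body with inner and outer radii $r_1,r_2$. The ellipsoid method minimizes it to accuracy $\eta$ in $O(d^2\log(F_{\max}r_2/(\eta r_1)))$ steps (Bubeck 2015, Thm. 2.4). Here the body is a product of simplices, $d\le J|\mathcal Y|$, and both $F_{\max}$ and $r_2/r_1$ are $n^{O(1)}$. Values and subgradients in the interior are explicit.

So $|\mathcal Y|^{O(1)}$ operations give $w$ with $F(w)\le S_1+\eta\le3n$. Its bracketed penalty is then at most $\eta/n$. Hence

$$R(w)\le B+1,\qquad \operatorname{mean}(w_j)\ge a_j-2\eta/n,\qquad S(w)\le S_1+\eta.$$

By (5), Lemma S1 applies and gives the required plan on $\mathcal A=c\mathcal Y\cup\{\pm1\}$. ∎

### §4 Proof of Lemma 3

Put $\delta=n^{-14}$. We will exclude six events, each of probability at most $\delta$. The worker completes the sampling even if one of them occurs.

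**Step 1: The reference law.** Send the $K$ integers $\lfloor nK\nu(y)\rfloor+1$, and replace $\nu$ by their normalization. The new law is at least $n/(n+1)$ times the old one, and at least $1/(2nK)$ everywhere. The rate grows by less than two bits and is at most $n\log_2(2nK)$. Replace $B$ by $\min\{B+2,\ n\log_2(2nK)\}$.

**Step 2: Noisy traces.** Let $\lambda$ be the least odd integer above $C_0\log n$, where $C_0$ is a large constant. Label the alphabet by strings of $h=\lceil\log_2K\rceil$ bits. The *trace* of a symbol repeats each label bit $\lambda^3$ times and flips each copy independently with probability $\frac12-\beta$, where $\beta=1/(4\lambda)$. Its length is $m=h\lambda^3$.

We will generate $n$ independent traces, the $i$-th distributed as the trace of a sample of $W_i$. The worker then draws $Y_i$ from its posterior given the trace, so $\boldsymbol Y$ has exactly the required law. The server takes majority votes. By Hoeffding's inequality, some vote is wrong with probability at most $nhe^{-\lambda/8}\le\delta$.

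Let $\xi_{i,t}$ be the conditional probability of the realized bit $t$ of trace $i$ under $W_i$, divided by its conditional probability under $\nu$. Put $d_{i,t}=\mathbb E\log_2\xi_{i,t}$. The chain rule and data processing give $\sum_{i,t}d_{i,t}\le B$. We claim that

$$\mathbb E[\xi_{i,t}^\alpha]\le1+14\alpha^2d_{i,t}\qquad(1\le\alpha\le\lambda).\tag{7}$$

Given the earlier bits, the two Bernoulli parameters $p,q$ lie in $[\frac12-\beta,\frac12+\beta]$. So $|\xi-1|\le8\beta\le2/\alpha$, and Taylor's theorem gives

$$\mathbb E_p[\xi^\alpha]=\mathbb E_q[\xi^{\alpha+1}]\le1+e^2\alpha^2\,\mathbb E_q(\xi-1)^2\le1+\tfrac{16}3e^2\alpha^2(p-q)^2.$$

Pinsker's inequality, $(p-q)^2\le\frac{\log2}2D(p\|q)$, proves (7).

**Step 3: The schedule.** Put $U_0=\lceil B/L\rceil$, $U=U_0+m$ and $G=\lambda^2L$. Shared randomness gives each coordinate an independent uniform offset $o_i\in\{0,\dots,U_0-1\}$ and an independent uniform color in $\{1,\dots,G\}$. Bit $t$ of trace $i$ belongs to *slot* $o_i+t$. The $U$ slots are processed in order, with fresh randomness.

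Given the past, let $p$ and $q$ now denote the product laws of the current slot's bits under the $W_i$ and under $\nu$. Put $r=p/q$. The server can compute $q$ from the earlier bits.

We use rejection sampling in the following form. Suppose that $r\le a$ on a set $A$ with $p(A)>0$. Scan shared proposals $z\sim q$, accepting each with probability $\mathbf 1_A(z)r(z)/a$. The accepted sample has law $p(\cdot|A)$. Its index is independent of it and is geometric with mean $a/p(A)$.

Let $\tau=O(L)$ be the integer chosen in Step 4, and split the outcomes into

$$A_0=\{r\le1\},\qquad A_j=\{2^{j-1}<r\le2^j\}\ \ (1\le j\le\tau),\qquad A_\infty=\{r>2^\tau\}.$$

The worker draws privately from $p$ and retains only the cell containing the draw.

- *Regular slot.* If the cell is $A_j$ with $j\le\tau$, use rejection sampling with $a=2^j$ and send the index.
- *Overflow slot.* If the cell is $A_\infty$, run independent *trials* until one lands in $A_\infty$. A trial treats each color separately, using that color's own likelihood ratio $r'$. It draws the color's bits privately from their law under $p$. If $r'\le2$, it replaces them by rejection sampling on $\{r'\le2\}$ with $a=2$. Otherwise it keeps the private bits. Send the number of the accepted trial and its $G$ indices. Declare failure if that trial kept any private bits.

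Each trial has law $p$. In both cases, therefore, the output has law $p$ conditioned on the chosen cell, and overall it has law $p$. Consequently the traces have the intended product law and are independent of the offsets and colors.

For each $j\le\tau$, cell $A_j$ contributes at most $2^j$ proposals in expectation. A slot also uses at most one trial in expectation. By Wald's identity, its trials use at most two expected proposals per color.

**Step 4: Overflow slots are cheap.** Fix a slot and a color, and let $r'$ be the realized ratio. Independence of the coordinates and (7) give

$$\mathbb E[(r')^\lambda]\le\prod_i\Big(1+\frac{14\lambda^2}{U_0G}\sum_td_{i,t}\Big)\le e^{14}.$$

So some realized $r'$ exceeds $2$ with probability at most $UGe^{14}2^{-\lambda}\le\delta$. Outside this event, no accepted trial keeps private bits.

The trial numbers and indices in overflow slots have expected sum at most $3UG$. Except with probability $\delta$, all of them are at most $3UG/\delta=n^{O(1)}$. Each overflow slot then costs at most a fixed number $\Psi=O(G\log n)$ of bits. Choose $\tau=\lceil21L+\log_2\Psi\rceil$. This is $O(L)$ because $L\ge\log_2\log_2n$.

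Write $r_u$ for the realized ratio in slot $u$. Let $E$ be a set of slots in one residue class modulo $m$. Each trace meets at most one slot of $E$, so (7) with $\alpha=1$ gives

$$\Pr[\text{all slots of }E\text{ overflow}]\le2^{-\tau|E|}\,\mathbb E\prod_{u\in E}r_u\le2^{-\tau|E|}e^{14L|E|}\le\Psi^{-|E|}.$$

If the residue class has $U'$ slots, at least $x$ of them overflow with probability at most $(eU'/(x\Psi))^x$. For $x=\lceil2eU'/\Psi+\log_2(m/\delta)\rceil$, this is at most $\delta/m$. Sum over the $m$ residue classes. Except with probability $\delta$, the overflow slots cost $O(U)+\operatorname{polylog}n$ bits in total.

**Step 5: Regular slots.** Let $N_u$ be the index sent in a regular slot. Condition on the past and write $\pi_j=p(A_j)$. For $1\le j\le\tau$, cell $A_j$ contributes at most $\sqrt{2\pi_j}$ to $\mathbb E\sqrt{N_u/r_u}$. Cell $A_0$, if it has positive mass, contributes at most

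$$\pi_0^{-1/2}\sum_{z\in A_0}\sqrt{p(z)q(z)}\le1.$$

Assign the factor $1$ to an overflow slot. Each slot's factor then has conditional mean at most $2+\sqrt{2\tau}$. Apply Markov's inequality to the product of the factors. Except with probability $\delta$,

$$\sum_{u\text{ regular}}\log_2N_u\le\sum_{u=1}^U\log_2r_u+2U\log_2(2+\sqrt{2\tau})+2\log_2(1/\delta).\tag{8}$$

Here we used $r_u\ge1$ in overflow slots.

Now $\prod_ur_u=\prod_i\Xi_i$, where $\Xi_i=\prod_t\xi_{i,t}$ is the likelihood ratio of trace $i$. The $\Xi_i$ are independent and at most $2nK$. Let $\theta=\varepsilon/\log(2nK)$. For $0<x\le2nK$,

$$x^{1+\theta}-1-(1+\theta)(x-1)\le\theta(1+\theta)e^\varepsilon(x\log x-x+1).$$

Indeed, both sides vanish to first order at $1$, and their second derivatives are ordered. Integrating under the reference law gives

$$\mathbb E[\Xi_i^\theta]\le1+\theta(1+\theta)e^\varepsilon(\log2)\,D(W_i\|\nu).$$

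By Markov's inequality, except with probability $\delta$,

$$\sum_u\log_2r_u\le(1+\theta)e^\varepsilon B+\theta^{-1}\log_2(1/\delta)=(1+O(\varepsilon))B+\operatorname{polylog}n.\tag{9}$$

**Step 6: Totals.** One flag per slot distinguishes the two cases. The Elias delta code writes $N_u$ in at most

$$\log_2N_u+2\log_2(1+\log_2N_u)+1\le(1+\varepsilon)\log_2N_u+O(\log L)$$

bits. Since $U\log_2L\le\varepsilon B+\operatorname{polylog}n$, Steps 1 and 4 together with (8) and (9) give the stated length. The failure probability is at most $6\delta\le n^{-13}$. The worker detects failure by inspecting the accepted trials, the length and the majority votes.

Updating the two posteriors costs $O(K)$ per trace bit. By the counts in Step 3, the expected work is $O(nm(K+2^\tau)+UG)=nK2^{O(L)}$. ∎

### §5 Proof of Theorem 4

Note that $\eta\ge n^{-2}$. Given $\boldsymbol Y$ and the success flag, the output has mean $\boldsymbol Y$. Since the plan is exact, P1 follows.

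The failure branch adds at most $n^{-13}n^2y_{\max}^2=O(\eta)$ to the second moment. Lemma 2 therefore gives

$$\mathbb E\|\widehat{\boldsymbol g}-\boldsymbol g\|_2^2\le\Gamma(\boldsymbol g,B)+O(\eta)\big(1+\Gamma(\boldsymbol g,B)\big).$$

Write $\bar\gamma=\gamma(\boldsymbol g)$. We have $\Gamma(\boldsymbol g,b')\le\bar\gamma+8\eta(1+\bar\gamma)$. If $\bar\gamma\ge\gamma^*(\boldsymbol g,b)$, this follows from Theorem 5 with $\rho=1$. Otherwise $\bar\gamma\ge\Gamma(\boldsymbol g,b)$, and it follows from monotonicity.

By Lemma 1(b), the variance is at most $(1-\varepsilon/2)\bar\gamma+O(\eta)(1+\bar\gamma)$. Since $\gamma_0\le\min\{1,\bar\gamma\}$, we have $\eta(1+\bar\gamma)\le2c_0\varepsilon\bar\gamma$. A small enough $c_0$ gives P2.

Finally $J,K=O(\log n/(\varepsilon\gamma_0))$, so P3 and P4 follow from Lemmas 2 and 3. ∎

### §6 Proof of Theorem 6

For a probability density $h$ with respect to the law of $X$, put $\operatorname{Ent}h=\mathbb E[h\log h]$. The variational formula

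$$\log\mathbb E[e^{tf}]=\sup_h\{t\,\mathbb E[fh]-\operatorname{Ent}h\}$$

shows that $f$ is sub-Gaussian exactly when $|\mathbb E[fh]|\le\sqrt{2\operatorname{Ent}h}$ for all $h$. This is the duality of Bobkov and Götze (1999).

Suppose that $\mathbb E[Y|X]=X$ and that $f$ is sub-Gaussian. Applying the duality to the posterior densities gives

$$\mathbb E[Xf(X)]=\mathbb E\big[Y\,\mathbb E[f(X)|Y]\big]\le\sqrt{2(\log2)\,I(X;Y)\,\mathbb E[Y^2]}.$$

By Lemma 1(a), $1+\Gamma(\boldsymbol g,B)\ge\kappa n/(2B\log2)$.

For the reverse bound we use rare large outputs, in the spirit of Verdú (1990). The functions $\pm(h-1)/\sqrt{2\operatorname{Ent}h}$, for $h\ne1$, span the finite-dimensional space of centered functions of $X$. The polar of their convex hull is the set of sub-Gaussian functions. By the bipolar theorem, for every $\zeta>0$ there is a finite representation

$$X=\sum_lc_l\frac{h_l(X)-1}{\sqrt{2e_l}},\qquad e_l=\operatorname{Ent}h_l,\quad c_l\ne0,\quad c:=\sum_l|c_l|\le\sqrt\kappa+\zeta.$$

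For small $\theta>0$, put $p_l=\theta|c_l|/e_l$. Given $X$, emit label $l$ with probability $p_lh_l(X)$, and emit a blank otherwise. Set

$$Y=\sum_l\frac{c_l}{\sqrt{2e_l}}\Big(\frac{\mathbf 1\{\text{label }l\}}{p_l}-1\Big).$$

Then $\mathbb E[Y|X]=X$ and $\mathbb E[Y^2]\le c/(2\theta)$. The posterior density is $h_l$ given label $l$, and $1+O(\theta)$ given a blank. Hence $(\log2)I(X;Y)\le c\theta+O(\theta^2)$. Letting $\theta$ and then $\zeta$ tend to zero shows that

$$\Gamma(\boldsymbol g,B)=(1+o(1))\frac{\kappa n}{2B\log2}\qquad(B/n\to0).$$

Here $\kappa>0$, because a small multiple of the bounded centered variable $X$ is sub-Gaussian.

Theorem 5 with $\eta=1/\log n$ gives the lower bound on $\gamma^*$. Theorem 4 with $\gamma_0=1$ and budget $(1-o(1))b$ gives the upper bound.

The sub-Gaussian functions form a compact set and satisfy $\mathbb E[f^2]\le1$. By Cauchy–Schwarz, $\kappa\le1$, with equality exactly when $f(X)=X$ is sub-Gaussian.

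In the three-valued case, convexity lets us replace $f$ by its odd part, which is a multiple of $X$. This gives (4). For $p\ge1/3$, the inequality $1-p+p\cosh t\le e^{pt^2/2}$ holds term by term, because $(2j-1)!!\ge3^{j-1}$. For $p<1/3$, it fails at order $t^4$. ∎

### §7 Proofs of Lemmas 7 and 8

*Lemma 7.* Let the inputs $\boldsymbol X_p$ be independent and uniform on their orbits. Let $M_p$ be the messages and $\boldsymbol Y$ the estimate, which we may assume is square integrable. Put

$$\boldsymbol V_p=\mathbb E[\boldsymbol Y|M_p,\omega]-\mathbb E[\boldsymbol Y|\omega].$$

Given $\omega$, the pairs $(\boldsymbol X_p,M_p)$ are independent. Hence $\mathbb E[\boldsymbol V_p|\boldsymbol X_p]=\boldsymbol X_p$, and the $\boldsymbol V_p$ are projections of $\boldsymbol Y$ onto orthogonal subspaces. Therefore

$$\mathbb E\Big\|\boldsymbol Y-\sum_p\boldsymbol X_p\Big\|_2^2=\mathbb E\|\boldsymbol Y\|_2^2-\sum_p\|\boldsymbol g_p\|_2^2\ge\sum_p\mathbb E\|\boldsymbol V_p-\boldsymbol X_p\|_2^2.$$

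Each $\boldsymbol V_p$ is the output of an unbiased single-worker compressor. Conjugating that compressor by a shared uniform signed permutation makes its variance constant on the orbit. So term $p$ is at least $\gamma^*(\boldsymbol g_p,b)\|\boldsymbol g_p\|_2^2$. ∎

*Lemma 8.* Smoothness and P1 give

$$\mathbb Ef(\boldsymbol w_{t+1})\le\mathbb Ef(\boldsymbol w_t)-\mu\,\mathbb E\|\nabla f(\boldsymbol w_t)\|_2^2+\tfrac12L_f\mu^2\,\mathbb E\|\widehat{\boldsymbol g}_t\|_2^2.$$

Apply P2 and sum over $t$. ∎
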